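\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\DPP}{\mathrm{DPP}}
\newcommand{\cF}{\mathcal{F}}

\title{Error Bounds for Incremental Column Subset Selection\\
via a Determinantal Point Process with One Extra Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental column subset selection enlarges a set of representative columns
without discarding any of them. Grigori and Xue proved that drawing $p$ new
columns from a conditional determinantal point process (DPP) multiplies a squared
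interpolation error by at most $1+p$ in expectation. We give a short,
self-contained proof of this theorem. The errors before and after the draw are
both normalized inclusion probabilities of a single DPP with one extra point, and
$1+p$ is the number of ways to delete a point outside the initial set. The
two-stage and multi-stage bounds follow in one more line. We also obtain a
sufficient condition for equality and show that the multi-stage constant is sharp.
\end{abstract}

\section{Introduction}
Many computations replace a large matrix $A\in\R^{m\times n}$ by a product of two
thin factors. In the column subset selection problem (CSSP), the left factor must
consist of columns of $A$. Suppose that the orthonormal columns of
$V\in\R^{n\times d}$ approximately span the row space of $A$. Every set $U$ of $d$
indices with $V(U,:)$ invertible then gives an interpolative approximation
\[
A\approx A(:,U)V(U,:)^{-T}V^T ,
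\]
whose error also bounds that of projecting $A$ orthogonally onto the selected
columns.

Osinsky's algorithm \cite{osinsky} finds a set $U$ with squared error at most
$(1+d)\|A-AVV^T\|_F^2$. Adaptive randomized pivoting (ARP) \cite{ck}, which samples
a projection determinantal point process (DPP), meets this bound in expectation.
Both methods fix $d$ in advance. Grigori and Xue \cite{gx} instead extend a given
set $S$ of $k$ indices by $p$ new ones, by conditioning the DPP to contain $S$.
Their main theorem bounds the expected squared error by $1+p$ times a squared
error attached to $S$. They deduce the factor $(1+k)(1+p)$ for two stages of
sampling, and state the factor $\prod_i(1+k_i)$ for stages of sizes
$k_1,\dots,k_t$. Their proof reduces the problem to an auxiliary least-squares
problem, to which it applies a theorem of Derezi\'nski and Warmuth \cite{dw}.

In this paper, we prove these bounds directly, under the same hypotheses. It is
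enough to interpolate one unit vector $a$ orthogonal to the columns of $V$. Put
$K=VV^T$ and let $W$ be a sample of the DPP with kernel $K+aa^T$, so that $W$ has
$k+p+1$ elements. We observe that, whenever $\det K(J,J)>0$,
\[
\text{squared error of interpolating $a$ on $J$}
\;=\;\frac{\Prob(J\subseteq W)}{\det K(J,J)} .
\]
The denominator is proportional to the probability that the enlarged set is $J$,
so it cancels in the expectation. What remains is a count: if $S\subseteq W$, then
exactly $p+1$ sets of size $k+p$ lie between $S$ and $W$. This identity and this
count replace both the reduction and the least-squares theorem.

The paper has the following structure. Section~\ref{sec:perspective} recalls
projection DPPs, proves the identity above, and compares our argument with earlier
ones. Section~\ref{sec:conditional} describes conditional sampling, states the
error bounds, and shows that they are sharp. Appendix~\ref{sec:proof} carries out
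the count that proves the bounds.

\section{A Determinantal Perspective}
\label{sec:perspective}
In this section, we express interpolation errors through inclusion probabilities.
For $J\subseteq\{1,\dots,n\}$, we abbreviate a principal submatrix $K(J,J)$ to $K_J$
and a subvector $a(J)$ to $a_J$. The empty matrix has determinant $1$.

\subsection{Projection DPPs}
\begin{definition}[Projection DPP]
Let $P\in\R^{n\times n}$ be an orthogonal projector. For a random set
$X\subseteq\{1,\dots,n\}$, we write $X\sim\DPP(P)$ if
$\Prob(J\subseteq X)=\det P_J$ for every $J$.
\end{definition}

By inclusion--exclusion, these probabilities determine the distribution of $X$.
The only property we need is the following standard one (see \cite{hkpv}), without
which the error bounds could not be stated. We recall its proof for completeness.

\begin{proposition}
\label{prop:size}
If $P$ is an orthogonal projector of rank $r$, then $\DPP(P)$ exists and its
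samples have exactly $r$ elements.
\end{proposition}
\begin{proof}
Write $P=QQ^T$ with $Q^TQ=I_r$, and let $D=\operatorname{diag}(z_1,\dots,z_n)$.
The Cauchy--Binet formula and the expansion in principal minors give
\[
\sum_{|X|=r}\det P_X\prod_{j\in X}(1+z_j)
=\det(I_r+Q^TDQ)=\det(I_n+DP)=\sum_J\det P_J\prod_{j\in J}z_j .
\]
Comparing coefficients, the nonnegative weights $\det P_X$ with $|X|=r$ sum to $1$,
and those with $X\supseteq J$ sum to $\det P_J$.
\end{proof}

\subsection{Connection between interpolation errors and projection DPPs}
Let $V\in\R^{n\times d}$ satisfy $V^TV=I$, let $K=VV^T$, and let $a\in\R^n$ be a unit
vector with $V^Ta=0$. Then $K+aa^T$ is an orthogonal projector of rank $d+1$. When
$V(J,:)$ has full row rank, that is, when $\det K_J>0$, we define the squared
interpolation error
\[
e_V(J)=\|a-VV(J,:)^{\dagger}a_J\|_2^2 .
\]
In particular, $e_V(\emptyset)=1$.

\begin{lemma}
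\label{lem:key}
Let $W\sim\DPP(K+aa^T)$. For every set $J$ with $\det K_J>0$,
\begin{equation}
\label{eq:key}
e_V(J)=1+a_J^TK_J^{-1}a_J=\frac{\Prob(J\subseteq W)}{\det K_J}.
\end{equation}
\end{lemma}
\begin{proof}
Pythagoras' theorem gives $e_V(J)=1+\|V(J,:)^\dagger a_J\|_2^2$. Since
$V(J,:)^\dagger=V(J,:)^TK_J^{-1}$, this is the first equality. The second is the
rank-one update formula $\det(K_J+a_Ja_J^T)=(1+a_J^TK_J^{-1}a_J)\det K_J$.
\end{proof}

The lemma does not require $|J|=d$. It therefore evaluates both sides of the
conditional bound, and for this reason conditioning will cost no additional work.

\subsection{Other proofs}
We now describe the closest earlier arguments and what we take from them.

\textbf{The proof of Grigori and Xue.}
The proof in \cite[Appendix A]{gx} chooses a basis of the null space of $V(S,:)$ and
splits the interpolation coefficients into two orthogonal parts. It identifies one
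part with the subsampled solution of a new least-squares problem, and the
conditional DPP with volume sampling for that problem. It then cites the
unconditional bound, which supplies the factor $1+p$. None of these steps is needed
here. We keep two elementary steps of that proof: the passage from $A$ to
$A-AVV^T$ followed by Pythagoras' theorem, which comes from Osinsky \cite{osinsky},
and the comparison of inverse Gram matrices between successive stages.

\textbf{Determinantal proofs of the unconditional bound.}
The case $S=\emptyset$ goes back to Ermakov and Zolotukhin \cite{ez}. It can be
proved by applying Cramer's rule and the Cauchy--Binet formula to each
interpolation coefficient \cite{gbv,kl}. Derezi\'nski and Warmuth
\cite[Theorem 5]{dw} instead append the response vector to the design matrix, write
each entry of the residual as a ratio of determinants, and count subsets. Epperly
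\cite{epperly} connected their result to ARP. The counting device appears earlier
in the analysis of volume sampling \cite{drvw}, and a conditional version for the
orthogonal projection error is in \cite{dr}. We borrow the ideas of appending a
vector and of counting subsets from these works. Their entrywise formulas for the
interpolant require a square system, whereas \eqref{eq:key} gives the whole error
at once and also applies to the smaller set $S$.

\textbf{The proof of Cortinovis and Kressner.}
The analysis of ARP in \cite[Section 2.3]{ck} follows one pivot at a time. It
factors the oblique projector into elementary ones, verifies an orthogonality
invariant, and multiplies the one-step growth factors. Started after $k$ pivots,
and combined with the equivalence between sequential pivoting and DPP sampling,
that induction also yields the conditional bound. Our argument needs no
factorization, invariant, or induction over pivots.

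\section{Conditional DPP for Incremental Selection}
\label{sec:conditional}
In this section, we write down the sampling distributions of \cite{gx} and then
state their approximation guarantees.

\subsection{Conditional and multi-stage sampling}
\label{sec:sampling}
Let $V\in\R^{n\times(k+p)}$ satisfy $V^TV=I$, and let $K=VV^T$. Fix a set $S$ of $k$
indices such that $V(S,:)$ has full row rank. The conditional DPP \cite{kt,gx}
extends $S$ to
\begin{equation}
\label{eq:extend}
U=S\cup T,\qquad T\sim\DPP(\widetilde K),\qquad
\widetilde K=K-K(:,S)K_S^{-1}K(S,:).
\end{equation}
Here $\widetilde K=V\bigl(I-V(S,:)^\dagger V(S,:)\bigr)V^T$ is an orthogonal projector
of rank $p$ whose rows indexed by $S$ vanish. Hence $U$ belongs to
$\cF=\{J\supseteq S:|J|=k+p\}$, and Schur's determinant formula gives
\begin{equation}
\label{eq:law}
\Prob(U=J)=\det\widetilde K_{J\setminus S}=\frac{\det K_J}{\det K_S},
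\qquad J\in\cF .
\end{equation}
In particular, $V(U,:)$ is almost surely invertible.

For multi-stage sampling, fix positive integers $k_1,\dots,k_t$, and put
$d_i=k_1+\dots+k_i$ and $d=d_t$. Given $V\in\R^{n\times d}$ with $V^TV=I$, let
$V^{(i)}=V(:,1:d_i)$ and $K^{(i)}=V^{(i)}(V^{(i)})^T$. Start from $S_0=\emptyset$, and
obtain $S_i$ from $S_{i-1}$ by applying \eqref{eq:extend} to $V^{(i)}$. The rank
condition is vacuous at the first stage. It holds almost surely at each later
stage, because
\begin{equation}
\label{eq:monotone}
K^{(i)}_{S_{i-1}}\succeq K^{(i-1)}_{S_{i-1}}\succ0 .
\end{equation}

These are the distributions sampled by the conditional ARP and multi-stage ARP
algorithms of \cite{gx}. Indeed, those algorithms append $j$ to the current set $J$
with probability $\det K_{J\cup\{j\}}/\bigl((k+p-|J|)\det K_J\bigr)$. Multiplying over
the $p$ steps and summing over the $p!$ orders gives \eqref{eq:law}.

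\subsection{Analysis}
We begin with the main theorem. Its case $k=0$ is the bound for ARP.

\begin{theorem}[Theorem 3.1 in \cite{gx}]
\label{thm:conditional}
Let $A\in\R^{m\times n}$, let $V\in\R^{n\times(k+p)}$ satisfy $V^TV=I$, and put
$\widetilde A=A-AVV^T$. Let $S$ be any set of $k$ indices such that $V(S,:)$ has full
row rank. Then the set $U$ drawn in \eqref{eq:extend} satisfies
\begin{equation}
\label{eq:conditional}
\E\bigl[\|A-A(:,U)V(U,:)^{-T}V^T\|_F^2\bigm|S\bigr]
\le(1+p)\,\bigl\|\widetilde A-\widetilde A(:,S)\bigl(V(S,:)^T\bigr)^\dagger V^T\bigr\|_F^2 .
\end{equation}
\end{theorem}

An instance of equality is constructed in \cite[Theorem 3.2]{gx}. The proof of
Theorem~\ref{thm:conditional} in Appendix~\ref{sec:proof} shows that equality is the
generic case, as it is for $S=\emptyset$ \cite{dw}.

\begin{theorem}
\label{thm:equality}
If $V(J,:)$ is invertible for every $J\in\cF$, then \eqref{eq:conditional} is an
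equality for every $A$. This applies to every $S$ of size $k$ when $n=k+p+1$ and the
columns of $V$ span the vectors whose entries sum to zero.
\end{theorem}
\begin{proof}
The only inequality in the proof of Theorem~\ref{thm:conditional} is the one in
\eqref{eq:main}. It adds the terms with $\det K_J=0$, and by assumption there are
none. In the example, $V(J,:)x=0$ means that $Vx$ has at most one nonzero entry.
Since its entries sum to zero, $Vx=0$ and thus $x=0$.
\end{proof}

The next theorem covers any number of stages, and is also proved in
Appendix~\ref{sec:proof}. The case $(k_1,k_2)=(k,p)$ is \cite[Theorem 3.3]{gx}, and
the general case is stated after that theorem.

\begin{theorem}
\label{thm:multistage}
Let $A\in\R^{m\times n}$ and let $V\in\R^{n\times d}$ satisfy $V^TV=I$. The set $U=S_t$
produced by multi-stage sampling satisfies
\begin{equation}
\label{eq:multistage}
\E\|A-A(:,U)V(U,:)^{-T}V^T\|_F^2\le\prod_{i=1}^t(1+k_i)\;\|A-AVV^T\|_F^2 .
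\end{equation}
\end{theorem}

We end with a further use of Lemma~\ref{lem:key}, which is not needed for the upper
bounds. It shows that the product in \eqref{eq:multistage} cannot be reduced. In
particular, the factor $2^d$ for stages of one column is the true worst case for
the interpolative approximation.

\begin{theorem}
\label{thm:sharp}
For all positive integers $k_1,\dots,k_t$ and every $0<\varepsilon<1$, there is an
invertible $A\in\R^{(d+1)\times(d+1)}$ such that multi-stage sampling with its $d$
leading right singular vectors $V$ gives
\[
\E\|A-A(:,U)V(U,:)^{-T}V^T\|_F^2
\ge(1-\varepsilon)^t\prod_{i=1}^t(1+k_i)\;\|A-AVV^T\|_F^2 .
\]
\end{theorem}
\begin{proof}
Number the coordinates $0,\dots,d$, and let $a$ be a unit vector with $a(j)^2$
proportional to $\varepsilon^j$. Choose $V$ so that, for each $\ell$, its first $\ell$
columns form an orthonormal basis of the vectors supported on $\{0,\dots,\ell\}$ and
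orthogonal to $a$. Put $A=V\operatorname{diag}(d+1,\dots,2)V^T+aa^T$. Then
$A-AVV^T=aa^T$ has Frobenius norm $1$, and the squared error to be estimated is
$e_V(S_t)$.

The kernel $K^{(i)}$ is supported on $N_i=\{0,\dots,d_i\}$, where it equals
$I-a_{N_i}a_{N_i}^T/\|a_{N_i}\|_2^2$. Therefore
\[
\det K^{(i)}_{N_i\setminus\{j\}}=a(j)^2/\|a_{N_i}\|_2^2,\qquad j\in N_i .
\]
Write $S_i=N_i\setminus\{j_i\}$, with $j_0=0$. By \eqref{eq:law}, the index $j_i$ takes
each value $j\in N_i\setminus S_{i-1}$ with conditional probability proportional to
$\varepsilon^j$. There are $1+k_i$ such values, and the smallest is $j_{i-1}$. Hence
\[
\E[\varepsilon^{-j_i}\mid S_{i-1}]
=\frac{1+k_i}{\sum_{j\in N_i\setminus S_{i-1}}\varepsilon^j}
\ge(1-\varepsilon)(1+k_i)\,\varepsilon^{-j_{i-1}} .
\]
Finally, $VV^T+aa^T=I$, so Lemma~\ref{lem:key} gives
$e_V(S_t)=a(j_t)^{-2}\ge\varepsilon^{-j_t}$. Iterating the last display proves the
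claim.
\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:conditional} and Theorem~\ref{thm:multistage}}
\label{sec:proof}
The linear map $A\mapsto A-A(:,U)V(U,:)^{-T}V^T$ vanishes on every matrix of the form
$FV^T$, so in both theorems we may replace $A$ by $\widetilde A=A-AVV^T$. Each side of
\eqref{eq:conditional} and \eqref{eq:multistage} is then a quadratic form summed
over the rows of $\widetilde A$. It therefore suffices to treat a single row $a^T$
with $\|a\|_2=1$ and $V^Ta=0$.

\begin{proof}[Proof of Theorem~\ref{thm:conditional}]
We must show that $\E[e_V(U)\mid S]\le(1+p)\,e_V(S)$. Let $W\sim\DPP(K+aa^T)$, which
has $k+p+1$ elements by Proposition~\ref{prop:size}. If $S\subseteq W$, then $W$
contains exactly $1+p$ members of $\cF$, obtained by deleting one element of
$W\setminus S$. Otherwise it contains none. Using \eqref{eq:law}, and
Lemma~\ref{lem:key} at both ends, we obtain
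\begin{equation}
\label{eq:main}
\begin{aligned}
\E[e_V(U)\mid S]
&=\sum_{\substack{J\in\cF\\ \det K_J>0}}\frac{\det K_J}{\det K_S}\,e_V(J)
\;\le\;\sum_{J\in\cF}\frac{\Prob(J\subseteq W)}{\det K_S}\\
&=(1+p)\,\frac{\Prob(S\subseteq W)}{\det K_S}
\;=\;(1+p)\,e_V(S),
\end{aligned}
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multistage}]
The vector $a$ is orthogonal to the columns of every $V^{(i)}$, so \eqref{eq:main}
applies at each stage. Write $e_i=e_{V^{(i)}}$ and $e_0(\emptyset)=1$. Then
\[
\E[e_i(S_i)\mid S_{i-1}]\le(1+k_i)\,e_i(S_{i-1})\le(1+k_i)\,e_{i-1}(S_{i-1}).
\]
The second inequality follows from \eqref{eq:monotone} and the first equality in
\eqref{eq:key}, since inversion reverses the order of positive definite matrices.
Taking expectations for $i=1,\dots,t$ gives $\E\,e_V(S_t)\le\prod_{i=1}^t(1+k_i)$.
\end{proof}

\begin{thebibliography}{99}

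\bibitem{ck}
A.~Cortinovis and D.~Kressner.
Adaptive randomized pivoting for column subset selection, DEIM, and low-rank
approximation. arXiv:2412.13992, 2024.

\bibitem{dw}
M.~Derezi\'nski and M.~K. Warmuth.
Unbiased estimates for linear regression via volume sampling.
In \emph{Advances in Neural Information Processing Systems 30}, pages 3084--3093, 2017.

\bibitem{dr}
A.~Deshpande and L.~Rademacher.
Efficient volume sampling for row/column subset selection.
In \emph{51st IEEE Symposium on Foundations of Computer Science}, 2010.

\bibitem{drvw}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling.
\emph{Theory of Computing}, 2:225--247, 2006.

\bibitem{epperly}
E.~N. Epperly.
Adaptive randomized pivoting and volume sampling. arXiv:2510.02513, 2025.

\bibitem{ez}
S.~M. Ermakov and V.~G. Zolotukhin.
Polynomial approximations and the Monte-Carlo method.
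\emph{Theory of Probability and Its Applications}, 5(4):428--431, 1960.

\bibitem{gbv}
G.~Gautier, R.~Bardenet, and M.~Valko.
On two ways to use determinantal point processes for Monte Carlo integration.
In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{gx}
L.~Grigori and Z.~Xue.
Incremental column subset selection via conditional determinantal point processes.
arXiv:2609.20556, 2026.

\bibitem{hkpv}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag.
Determinantal processes and independence.
\emph{Probability Surveys}, 3:206--229, 2006.

\bibitem{kl}
A.~Kassel and T.~L\'evy.
On the mean projection theorem for determinantal point processes.
arXiv:2203.04628, 2022.

\bibitem{kt}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Foundations and Trends in Machine Learning}, 5(2--3):123--286, 2012.

\bibitem{osinsky}
A.~I. Osinsky.
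Close to optimal column approximation using a single SVD.
\emph{Linear Algebra and its Applications}, 2025.

\end{thebibliography}
\end{document}
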